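# ON THE NUMBER OF VARIABLES NEEDED TO COMPUTE CHANNEL CAPACITY IN FINITELY MANY STEPS

Claude

*Autonomous unpublished manuscript*

**Summary—** Suppose that the capacity of a discrete memoryless channel with $m\ge2$ inputs and $n\ge3$ outputs is to be computed exactly, in finitely many steps. We allow all semialgebraic operations, including linear programming, together with infinitely differentiable functions of our own choosing. We determine, for all such $m$ and $n$, exactly how many variables these functions must have. For square channels with $n\ge5$ the answer is $\lfloor (n+1)^2/4\rfloor-1$. More precisely, there is a sharp threshold for each number $k$ of inputs actually used, $2\le k<n$, and below it a procedure fails at almost every channel of that type. It still fails when given all Pfaffian functions, solutions of linear differential systems of any size, and the capacities of all channels with fewer than $k$ inputs or fewer than $n$ outputs.

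---

Let $P=[p_{ij}]$ be an $m\times n$ matrix whose rows $p_1,\dots,p_m$ are probability vectors, and which has no zero column. Put $r_i=\sum_jp_{ij}\log p_{ij}$. The capacity $C(P)$ is the value of the problem

$$
\begin{aligned}
&\text{maximize} && F(y)=\sum_{i}y_ir_i-\sum_jq_j\log q_j,\\
&\text{subject to} && q=yP,\quad y\ge0,\quad \sum_iy_i=1 .
\end{aligned}\tag{1}
$$

Logarithms are natural. Products, quotients and logarithms of vectors are taken componentwise, a dot denotes the scalar product, and $\mathbf 1=(1,\dots,1)$. By Theorem 1 of Eisenberg (Ref. 5), a probability vector $y$ solves (1) exactly when $q>0$ and

$$r_i-p_i\cdot\log q\le F(y),\qquad i=1,\dots,m. \tag{2}$$

Equality then holds wherever $y_i>0$.

Eisenberg described an algorithm, made up of linear programs, exponentials and logarithms, which ends after finitely many steps when $n=2$. He asked whether a modification would do so for every $n$. The methods of Arimoto and Blahut (Refs. 1, 3) reach the capacity only in the limit. Muroga's formula (Ref. 12; see also Ref. 8) is exact, but requires the rows in use to form a nonsingular square matrix. Liang (Ref. 11) showed that the optimal input has in general no algebraic solution when $n\ge3$, and recorded the existence of a closed form as an open problem. Boche, Schaefer and Poor (Ref. 4) showed that an optimal input is not a Turing computable function of $P$. Their result does not apply to procedures which, like Eisenberg's, compare real numbers exactly.

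Ruling out a particular list of functions would not settle the matter, since one more special function might suffice, as Lambert's function does for many equations involving logarithms. We therefore allow arbitrary functions and ask how many variables they need.

This is the question of Hilbert's thirteenth problem (Ref. 9), asked about capacity. Some smoothness must be imposed, because addition and continuous functions of one variable represent every continuous function on a cube (Ref. 10). The counting arguments of Hilbert and Vitushkin (Ref. 18) produce functions that need many variables, but say nothing about a given one. Ostrowski (Ref. 14) proved that $\sum_j x^j/j^s$ cannot be built from algebraic functions and analytic functions of one variable, by showing that it satisfies no algebraic differential equation. That method is unavailable here, since capacity locally satisfies such equations (see Lemma 3).

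We use the following model. A *program* is a finite list of instructions. Each instruction produces an entry of $P$, a real constant, or the value of an allowed operation at numbers produced earlier. A *procedure* may also branch on signs and loop, and it need not always stop. We require only that it draw on countably many operations and constants, so that its terminating runs follow countably many programs.

Semialgebraic functions of any number of variables are always allowed. They include arithmetic, real roots of polynomials, and the solution of linear, quadratic and semidefinite programs. Every other operation is a *smooth*, that is $C^\infty$, function on an open subset of some $\mathbb R^s$. A parameter that depends on the channel counts as one of its $s$ variables.

For $2\le k\le n-1$ define

$$
\nu(k,n)=\begin{cases}k(n-k+1)-1,&3\le k\le n-2,\\[2pt] 2n-4,&k=2\ \text{ or }\ k=n-1,\end{cases}
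$$

and let $\nu^*(m,n)$ be the largest $\nu(k,n)$ with $2\le k\le\min(m,n-1)$.

**Theorem 1:** *Let $m\ge2$ and $n\ge3$.*

(i) *There is a procedure which finds $C(P)$ and an optimal $y$ for every $m\times n$ channel in a bounded number of steps. It uses semialgebraic operations and finitely many analytic functions of at most $\nu^*(m,n)$ variables.*

(ii) *No procedure using semialgebraic operations and smooth functions of fewer than $\nu^*(m,n)$ variables finds $C(P)$ for every, or even for almost every, $m\times n$ channel.*

For square channels of sizes $3,4,5,6,7,8$ the numbers are $2,4,8,11,15,19$. For large square channels, any finite formula must contain a single smooth function with about a quarter as many arguments as the matrix has entries.

We begin with the construction. Let $P$ now be any real $k\times n$ matrix of rank $k$, with unit row sums, whose row space $V$ contains a positive vector. Let $r\in\mathbb R^k$ be arbitrary. There are then a unique $q$ and a unique number $c$ with

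$$q\in V,\qquad q>0,\qquad q\cdot\mathbf 1=1,\qquad r_i-p_i\cdot\log q=c\quad(i=1,\dots,k). \tag{3}$$

To see this, put $\omega=\log q+c\mathbf 1$. Then (3) is the Lagrange condition for

$$\text{minimize }\ \sum_je^{\omega_j}\quad\text{subject to}\quad P\omega=r. \tag{4}$$

The constraints fix a positive combination of the $\omega_j$, so the minimum is attained. The Hessian is positive definite, so the minimizer is unique and depends analytically on $(P,r)$. We write $q=Q_{k,n}(P,r)$.

The algorithm is Fano's search through sets of rows (Ref. 6), with (2) as the test for stopping. For each linearly independent set $S$ of rows of the channel having no zero column, solve (3) and write $q=yP$ with $y$ supported on $S$. Stop if $y\ge0$ and (2) holds. Some $S$ passes the test: by Carathéodory's theorem, an optimal output is a positive combination of independent rows for which equality holds in (2).

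It remains to count the variables needed to solve (3). If $k=1$ then $q=p_1$. If $k=n$ then $\omega=P^{-1}r$, which is Muroga's formula.

For other $k$, permute the columns and reduce the constraints of (4) to the form $[I\ B]\,\omega=\rho$. Adding a multiple of $\mathbf 1$ to $\omega$ does not change $q$, and $[I\ B]\mathbf 1\neq0$. We may therefore make one coordinate of $\rho$ zero. This leaves $k(n-k)+k-1$ variables. One more can be saved in the two extreme cases.

If $k=2$, put $a=p_1-p_2$ and $q=p_2+ta$. Then (3) reads

$$\sum_ja_j\log(p_{2j}+ta_j)=r_1-r_2 .$$

The left side has positive derivative on the bounded interval where $q>0$. Map this interval increasingly onto $0<s<\infty$ by a fractional linear substitution. The common denominator cancels because $\sum_j a_j=0$. After collecting terms and rescaling $s$, we obtain

$$\log s+\sum_{l=1}^{h}\alpha_l\log(s+\beta_l)=\gamma,\qquad h\le n-2,\quad\beta_l>0,$$

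with $\beta_1=1$ if $h\ge1$. Here $1+\sum_l\alpha_ls/(s+\beta_l)>0$ for $0\le s\le\infty$. These conditions are open, and under them the root is a unique analytic function of at most $2n-4$ parameters.

If $k=n-1$, the feasible set of (4) is a line $\omega^0+ta$, and we must solve $\sum_ja_je^{\omega_j^0}e^{a_jt}=0$. The vector $a$ has entries of both signs. Collect terms, divide by the term with the least exponent, and change $t$ affinely. This gives

$$1+\sum_{l=1}^h\gamma_le^{\alpha_ls}-e^s=0,\qquad h\le n-2,\quad 0<\alpha_1<\dots<\alpha_h<1 .$$

The coefficients are nonzero and have one change of sign. By Descartes' rule for exponential sums there is exactly one real root, and it is simple. It is again an analytic function of at most $2n-4$ parameters. This proves (i).

Part (ii) is a special case of a stronger statement, for which we need two definitions.

A channel with positive entries is of *type $k$* if some optimal $y$ is positive on exactly $k$ rows, these rows are linearly independent, and (2) is strict for all the other rows. Since the solution of (3) is continuous, each type is an open set. It is nonempty for $2\le k\le\min(m,n)$. Indeed, take $k$ rows so near to distinct unit vectors that their capacity exceeds $\log(k-1)$, and put the other rows near the resulting $q$.

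Almost every channel has one of these types. For once the rows in $S$ are fixed, equality in (2) confines any further row to a level set of a strictly convex function, and such a set has measure zero.

A *chain of order $h$* on an open set $U\subset\mathbb R^s$ is a finite sequence of blocks of analytic functions. Each block is one of the following:

- a list of at most $h$ functions whose first partial derivatives are rational in these functions, the earlier blocks and the variables;
- an invertible matrix $Y$, of any size, with $\partial_iY=A_iY$ for all $i$, where the $A_i$ are rational in the earlier blocks and the variables.

Denominators are not to vanish on $U$. Chains of order one already contain all Pfaffian functions. They also contain the fundamental solutions of linear systems with rational coefficients, such as hypergeometric systems with fixed parameters, away from their singularities.

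**Theorem 2:** *Let $2\le k\le\min(m,n-1)$. Consider a procedure which uses, in any combination:*

(a) *semialgebraic operations;*

(b) *smooth functions of fewer than $\nu(k,n)$ variables;*

(c) *members of chains of order $n-2$, in any number of variables;*

(d) *the maps $Q_{k',n'}$ with $k'<k$ or $n'-k'<n-k$.*

*The $m\times n$ channels of type $k$ at which it returns $C(P)$ form a set of measure zero.*

The proof is given in the appendix. The same conclusion holds for finding an optimal $y$ or $q$, because either gives $C$ by arithmetic, comparisons and logarithms. The construction above shows that the bound in (b) is sharp for each $k$. Choosing $k$ to maximize $\nu(k,n)$ gives Theorem 1(ii).

Since $\nu(k,n)\ge2$, we have the following answer to Eisenberg's question.

**Corollary 1:** *Let $m\geq2$ and $n\ge3$. A procedure built from semialgebraic operations and smooth functions of one variable finds the capacity of almost no channel of type less than $n$. If $m<n$, it finds the capacity of almost no channel at all.*

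Thus, up to a null set, such procedures can reach only the channels to which Muroga's formula applies. Nor can one proceed by induction on either alphabet.

**Corollary 2:** *Theorem 2 remains true if the procedure may also call for the capacity of any channel that it constructs having fewer than $k$ inputs, or fewer than $n$ outputs. In either case the other alphabet may be arbitrarily large.*

To see this, replace each call by the search through sets of rows, after deleting zero columns. The search uses only logarithms, semialgebraic operations and maps of kind (d).

In fact we obtain all the finite reductions among the systems (3).

**Corollary 3:** *Let $2\le k\le n-1$. The map $Q_{k,n}$ can be computed from a given collection of maps $Q_{k',n'}$, with exponentials, logarithms and semialgebraic operations, if and only if some member of the collection has $k'\ge k$ and $n'-k'\ge n-k$.*

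Necessity follows from Theorem 2. For sufficiency one call is enough. Splitting column $j$ into two equal columns, and subtracting $p_{ij}\log2$ from $r_i$, raises $n$ by one and merely splits $q_j$. Replacing $(P,r)$ by $(P\oplus[1],(r,0))$ raises both $k$ and $n$ by one and merely rescales the old coordinates of $q$.

These results concern exact computation outside a null set. They do not exclude formulas for special channels, such as symmetric ones, and they do not treat functions with only finitely many derivatives. Since algebraic functions are free in our model, nothing is claimed about the algebraic form of Hilbert's problem.

## APPENDIX

We shall show that the optimal output cannot be acquired gradually: over the field of quantities already computed, it is either known or as transcendental as it can be. A single instruction must therefore produce it, and we then count the variables of that instruction.

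The first half of this plan follows the irreducibility proofs of Nishioka and Umemura for Painlevé's equation (Refs. 13, 17). Freitag (Ref. 7) uses such an alternative to exclude Pfaffian functions. The use of the differentials $dw-dx/x$ is due to Ax (Ref. 2) and Rosenlicht (Refs. 15, 16).

All fields have characteristic zero. For fields $K\subset E$, an identity between differentials *over $K$* is one that holds with $d$ replaced by each derivation of $E$ vanishing on $K$. Elements are algebraically independent over $K$ exactly when their differentials are linearly independent. The first lemma is well known (Refs. 2, 16).

**Lemma 1:** *If $du=\sum_jc_j\,dv_j/v_j$ over $K$, with $c_j\in K$, then both sides vanish.*

*Proof:* We may take $E$ finitely generated. If $u$ is transcendental, extend it to a transcendence basis and adjoin the other basis elements to $K$. Then $E$ is a function field in one variable. At a pole of $u$ the left side has a pole of order at least two, while the right side has at most a simple pole. ∎

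**Lemma 2:** *Let $D$ be a derivation of a field $L'$ which maps a subfield $L$ into itself. Let $x,w\in L'$ satisfy $x\ne0$ and $Dx=x\,Dw$. Then $Dw$ is algebraic over $L$ in each of the following cases:*

(i) *$L'$ is algebraic over a field generated over $L$ by elements annihilated by $D$;*

(ii) *$L$ is algebraically closed in $L'$, and $L'$ is algebraic over $L(Y)$, where $Y$ is an invertible matrix and $DY=AY$ with $A$ over $L$.*

*Proof:* (i) Choose a transcendence basis of $L'/L$ annihilated by $D$. Fix a member $t$ of it and let $\delta=\partial/\partial t$. Extend $\delta$ coefficientwise to the field $L'((\varepsilon))$ of formal Laurent series, and let $K$ be its kernel there. The map

$$Ta=\sum_{i\ge0}\frac{\varepsilon^i}{i!}D^ia$$

is a field embedding of $L'$ in $L'((\varepsilon))$. It fixes the transcendence basis and maps $L$ into $L[[\varepsilon]]\subset K$. Hence both $L'$ and $T(L')$ are algebraic over $K(t)$.

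Put $u=Tw-w$ and $v=Tx/x$. From $Dx=xDw$ we get $\partial v/\partial\varepsilon=v\,\partial u/\partial\varepsilon$. Thus $v=\exp u$ as a formal series, and $\delta v=v\,\delta u$.

The field $K(t,u,v)$ is algebraic over $K(t)$, so all its derivations over $K$ are multiples of $\delta$. Therefore $du=dv/v$ over $K$, and Lemma 1 gives $\delta u=0$. The coefficient of $\varepsilon$ in this equation is $\delta(Dw)=0$. This holds for every member $t$ of the basis, so $Dw$ is algebraic over $L$.

(ii) The ring $L'\otimes_LL'$ is a domain, and $D$ acts on its field of fractions. Let $L_1$ be the first copy of $L'$, and let $Y_1,Y_2$ be the two copies of $Y$. Then $D(Y_1^{-1}Y_2)=0$, and the field of fractions is algebraic over $L_1(Y_1^{-1}Y_2)$. By (i), the second copy of $Dw$ is algebraic over $L_1$. The two copies of $L'$ are linearly disjoint over $L$, so $Dw$ is algebraic over $L$. ∎

Suppose from now on that Theorem 2 is false. We first turn the procedure into an identity between power series.

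Let $\varphi$ be a semialgebraic function. Its graph is described by the signs of finitely many polynomials in $(u,t)$. For each $u$ in its domain, one of these polynomials vanishes at $t=\varphi(u)$ without vanishing identically in $t$; otherwise the graph would contain a vertical interval. Some $t$-derivative of that polynomial, possibly of order zero, has $\varphi(u)$ as a simple root. By the implicit function theorem, the graph is covered by countably many graphs of analytic functions on open sets, each a simple root of a polynomial.

All terminating runs are therefore covered by countably many programs in which every operation is smooth. One of these programs equals $C$ on a set of positive measure of channels of type $k$, all using the same $k$ rows. By Fubini's theorem we may fix the other rows as constants. So we assume $m=k$.

Take the $k(n-1)$ entries $p_{ij}$ with $j<n$ as coordinates, and let $\partial$ stand for any of the corresponding partial derivatives. Let $P^0$ be a point of density of the set just found. The output of the program has the same Taylor series at $P^0$ as $C$. Otherwise their difference would be nonzero near $P^0$ throughout an open cone.

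We replace every function by its Taylor series at $P^0$, regarded as an element of the field of fractions $\mathbb F$ of $\mathbb R[[P-P^0]]$. This respects sums, products and derivatives, and it is injective on analytic germs. The elements of $\mathbb F$ annihilated by every $\partial$ are the real numbers.

Call a subfield of $\mathbb F$ *differential* if it contains $\mathbb R$ and is closed under every $\partial$. Its algebraic closure within $\mathbb F$ is then differential too. We shall use the following remark twice.

$(*)$ *If $E$ is differential, a subspace of $E^h$ closed under every $\partial$ has a basis of real vectors.*

Indeed, the derivative of a vector of its reduced echelon basis belongs to the subspace and vanishes in all pivot positions, so it is zero.

Call a differential subfield $L$ *admissible* if it contains all $p_{ij}$ and $\log p_{ij}$ and is algebraically closed in $\mathbb F$. Let $q$ be the optimal output, and put

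$$x=q/q_n,\qquad w=\log x,\qquad\text{so that}\quad\partial x=x\,\partial w.$$

After permuting columns, $V$ is the row space of a matrix $[I\ B]$ which is rational in $P$ and regular at $P^0$. Thus $V$ is the kernel of $N=[-B^{T}\ I]$. Let $M$ be the matrix with rows $p_i-p_k$, $i<k$. Its row space consists of the vectors of $V$ with sum zero. With $\rho_i=r_i-r_k$, equations (3) become

$$Nx=0,\quad x_n=1,\qquad\qquad Mw=\rho,\quad w_n=0. \tag{5}$$

Define

$$\mathcal U=\{\alpha: N(x\alpha)=0,\ \alpha_n=0\},\qquad \mathcal W=\{\beta:M\beta=0,\ \beta_n=0\}.$$

We identify vectors whose last coordinate is zero with vectors of length $n-1$.

**Lemma 3:** *Let $L$ be admissible.*

(i) *$\mathcal U$ and $\mathcal W$ are complementary, of dimensions $k-1$ and $n-k$. At each real $P$ near $P^0$ they are orthogonal for the inner product*
$$\langle\alpha,\beta\rangle=q\cdot(\alpha\beta)-(q\cdot\alpha)(q\cdot\beta).$$

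(ii) *The field $L(x,w)$ is differential.*

(iii) *Let $E\supset L(x,w)$ be differential. For a derivation $\delta$ of $E$ over $L$, put $\theta(\delta)=\delta w-\delta x/x$. Then*
$$\delta x/x\in\mathcal U,\qquad\delta w\in\mathcal W,\qquad\theta([\partial,\delta])=\partial\,\theta(\delta).$$

*Proof:* The form in (i) is a covariance, so it is positive definite on vectors with last coordinate zero. If $\alpha\in\mathcal U$, then $q\alpha-(q\cdot\alpha)q$ lies in $V$ and has sum zero. Its scalar product with any $\beta\in\mathcal W$ therefore vanishes, which is the orthogonality. Hence the $n$ linear equations

$$N(x\lambda)=0,\qquad M\lambda=0,\qquad\lambda_n=0$$

are nonsingular at $P^0$, and so over $\mathbb F$. This proves (i).

Differentiating (5) shows that $\lambda=\partial w$ satisfies the same system with right sides $-(\partial N)x$, $\ \partial\rho-(\partial M)w$ and $0$. So $\partial w$ and $\partial x=x\partial w$ have entries in $L(x,w)$, which proves (ii).

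Applying $\delta$ to (5) gives the first two assertions of (iii). The commutator $[\partial,\delta]$ vanishes on $L$, and the last assertion follows by applying $\delta$ to $\partial w=\partial x/x$. ∎

This proof does not use the particular form of $P$ and $r$. It applies equally to $q'=Q_{k',n'}(P',r')$, whenever $P'$ and $r'$ are smooth functions near $P^0$ with Taylor series in $L$ and values in the domain of $Q_{k',n'}$. We shall then write $x',w',\theta'$.

The next three lemmas concern the channel itself.

**Lemma 4:** *The map $P\mapsto(V,q)$ is a submersion into the manifold of pairs with $q\in V$ and $q\cdot\mathbf 1=1$, which has dimension $k(n-k+1)-1$. Moreover, an admissible field containing $C$ contains the entries of $x$.*

*Proof:* Fix $i$, choose $i'\neq i$, and move the row $p_i$ with velocity $p_i-p_{i'}$. This leaves $V$ fixed. Differentiating the equations $p_l\cdot\log(p_l/q)=C$ gives

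$$P(\dot q/q)=\gamma_ie_i-\dot C\,\mathbf 1, \tag{6}$$

where $e_i$ is the $i$th unit vector and

$$\gamma_i=(p_i-p_{i'})\cdot\log(p_i/q)=p_{i'}\cdot\log(p_{i'}/p_i)>0 .$$

As $i$ varies, the right sides of (6) span $\mathbb R^k$ modulo $\mathbf 1$. The velocities $\dot q$ therefore span all $k-1$ directions available with $V$ fixed. The map $P\mapsto V$ is itself a submersion, as one sees by rescaling a smoothly varying basis to have unit sums. This proves the first statement.

The scalar product of (6) with the optimal $y$ gives $\dot C=y_i\gamma_i$. The quantity $\gamma_i$ lies in every admissible field. So an admissible field containing $C$ contains $y$, and hence $q$ and $x$. ∎

**Lemma 5:** *If $L$ is admissible, the transcendence degree of $E=L(x,w)$ over $L$ is either $0$ or $n-1$. In the second case, $(\delta x/x,\delta w)$ ranges over all of $\mathcal U\times\mathcal W$ as $\delta$ ranges over the derivations of $E$ over $L$.*

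*Proof:* By Lemma 3, $\theta$ is injective on these derivations, and its image is closed under every $\partial$. By $(*)$ the image is the $E$-span of a subspace $H\subset\mathbb R^{n-1}$. The dimension of $H$ is the transcendence degree.

If a real vector $a$ annihilates $H$, then $d(a\cdot w)=\sum_ja_j\,dx_j/x_j$ over $L$. By Lemma 1 both sides vanish. Thus $\delta w$ and $\delta x/x$ lie separately in the span of $H$. In other words, this span is invariant under the projection onto $\mathcal U$ along $\mathcal W$. The projection is analytic in $P$, so $H$ is invariant under it at every real $P$ near $P^0$.

By Lemma 4 we may hold $q$ fixed while $V$ ranges over an open set of the $k$-dimensional spaces containing $q$. The inner product of Lemma 3 is then fixed, while $\mathcal U$ ranges over an open set of $(k-1)$-dimensional subspaces of $\mathbb R^{n-1}$. By analytic continuation, $H$ is invariant under orthogonal projection onto every subspace of that dimension.

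Suppose $0\ne b\in H$, and let $e$ be a unit vector not orthogonal to $b$. Since $k-2\le n-3$, there is a subspace $S$ of dimension $k-2$ orthogonal to both $b$ and $e$. The projection of $b$ onto $\mathbb Re+S$ is $\langle b,e\rangle e$, so $e\in H$. Hence $H=\mathbb R^{n-1}$. The last statement follows because $\mathcal U$ and $\mathcal W$ are complementary. ∎

**Lemma 6:** *Let $L$ be admissible, and let $L(x,w)$ have transcendence degree $n-1$ over $L$. In the $L$-space of derivations $D=\sum a_{ij}\,\partial/\partial p_{ij}$ with $a_{ij}\in L$, those satisfying $Dw\in L^n$ form a subspace of codimension at least $\nu(k,n)$.*

*Proof:* Let $\lambda=Dw=Dx/x$ lie in $L^n$. Applying $D$ to (5) gives

$$\bigl(DN+N\operatorname{diag}\lambda\bigr)x=0,\qquad (DM)w=D\rho-M\lambda .$$

All coefficients here lie in $L$. Apply the derivations $\delta$ of Lemma 5. The vectors $\delta x$, together with $x$, span $V$. Hence

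$$DN+N\operatorname{diag}\lambda\quad\text{vanishes on }V. \tag{7}$$

Likewise $DM$ vanishes on $\mathcal W$. It also vanishes on $\mathbf 1$, and hence on the whole kernel of $M$. So the rows of $DM$ lie in the row space of $M$, which is contained in $V$. Differentiating $NM^T=0$ now gives $(DN)M^T=0$, and (7) yields

$$N(\operatorname{diag}\lambda)M^T=0,\qquad\lambda_n=0. \tag{8}$$

If $\lambda=0$, then $Dq=0$, and (7) gives $DB=0$. By Lemma 4, the derivations with $\lambda=0$ therefore have codimension at least $k(n-k+1)-1$. Here we use that vectors over $L$ which are independent over $L$ remain so over $\mathbb F$.

The map $D\mapsto\lambda$ is $L$-linear. It thus suffices to show that the solutions of (8) form a space of dimension at most one when $k=2$ or $k=n-1$, and of dimension zero otherwise.

The coefficients of (8) are rational in $P$, and the condition does not depend on the choice of the full-rank matrix $N$ with kernel $V$. Specialization cannot raise the rank of a matrix. So it is enough to verify these bounds for one real $P$ of rank $k$ with unit row sums; its entries need not be positive.

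Let $W$ be the row space of $N$. Any subspace of dimension $n-k$ not containing $\mathbf 1$ occurs as $W$. The kernel of $M$ is $W+\mathbb R\mathbf 1$, so the first equation of (8) says

$$\lambda W\subset W+\mathbb R\mathbf 1. \tag{9}$$

The vector $\lambda=\mathbf 1$ always satisfies (9), so the condition $\lambda_n=0$ lowers the dimension by one.

If $k=n-1$, let $W$ be spanned by a nonconstant vector with no zero entry. Then (9) confines $\lambda$ to a plane. If $k=2$, let $p_1-p_2$ have no zero entry. The first equation of (8) says $\lambda(p_1-p_2)\in V$, which again confines $\lambda$ to a plane.

Finally let $k\ge3$ and $h=n-k\ge2$. Take as the columns $a_1,\dots,a_n$ of $N$ the vectors

$$e_1,\dots,e_h,\quad 2e_1,\quad 2e_2,\quad\text{and $k-2$ copies of }e_1+\dots+e_h .$$

The columns $e_1$ and $2e_1$ show that $\mathbf 1\notin W$. Condition (9) says that there is an affine map $A$ of $\mathbb R^h$ with $A(a_j)=\lambda_ja_j$ for all $j$. Now $A(0)=2A(e_1)-A(2e_1)$ is a multiple of $e_1$, and in the same way it is a multiple of $e_2$. So $A$ is linear. It has each $e_i$, and also their sum, as an eigenvector, so it is scalar. Thus $\lambda$ is a multiple of $\mathbf 1$. ∎

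*Proof of Theorem 2:* Let $L_0$ be the algebraic closure in $\mathbb F$ of $\mathbb R(p_{ij},\log p_{ij})$. We first show that $x$ and $w$ do not both lie in $L_0^n$.

Suppose they do, and let $K$ be the algebraic closure in $\mathbb F$ of $\mathbb R(p_{ij})$. The direct sum of the matrices

$$\begin{bmatrix}1&\log p_{ij}\\0&1\end{bmatrix}$$

satisfies a linear system over $K$. By Lemma 2(ii), every $\partial w_j$ lies in $K$. Differentiate $(p_1-p_2)\cdot w=r_1-r_2$ with respect to $p_{11}$ and with respect to $p_{21}$. This gives

$$w_1-\log(p_{11}/p_{1n})\in K,\qquad w_1-\log(p_{21}/p_{2n})\in K.$$

Then $\log\bigl(p_{11}p_{2n}/(p_{1n}p_{21})\bigr)$ would be an algebraic function of $P$, which is false.

Now follow the program, starting from $L_0$. Suppose an admissible field $L$ contains all the numbers produced so far, and that $L(x,w)$ has transcendence degree $n-1$ over $L$. We construct an admissible $L'\supset L$ which contains the next number and has the same property. By Lemma 5, it is enough to refute the assumption that $x$ and $w$ have all their entries in $L'$. In each case $L'$ is the algebraic closure in $\mathbb F$ of the field described.

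(a) A simple root of a polynomial with coefficients in $L$ already lies in $L$. Take $L'=L$.

(b) Let the instruction be $g(u_1,\dots,u_s)$, with $u_i\in L$ and $s<\nu(k,n)$. Adjoin the series of $g(u)$ and of all partial derivatives of $g$ evaluated at $u$. By the chain rule the resulting field is differential.

The derivations $D$ with coefficients in $L$ and $Du_1=\dots=Du_s=0$ form a subspace of codimension at most $s$. By the chain rule again, each of them annihilates all the adjoined series. If $x$ and $w$ were in $L'$, Lemma 2(i) would give $Dw\in L^n$ for every such $D$. This contradicts Lemma 6.

(c) Adjoin the blocks of the chain one at a time, evaluated at the arguments of the instruction. Each block gives a differential field. A block of the first kind raises the transcendence degree by at most $n-2$, so $L'$ cannot contain $x$ and $w$.

A block of the second kind satisfies linear equations $\partial Y=AY$ over $L$. If $x$ and $w$ were in $L'$, Lemma 2(ii) would give $\partial w\in L^n$ for every $\partial$. This also contradicts Lemma 6.

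(d) Let the instruction evaluate $Q_{k',n'}$. Adjoin $x'$ and $w'$. The resulting field contains $q'$ and is differential by Lemma 3. Suppose $x$ and $w$ are in $L'$.

As $\delta$ ranges over the derivations of $L'$ over $L$, the pairs $(\theta'(\delta),\theta(\delta))$ form a space closed under every $\partial$. By $(*)$ this space has a real basis. Since $\theta'$ is injective, there are real numbers $c_{jl}$ such that

$$dw_j-\frac{dx_j}{x_j}=\sum_lc_{jl}\Bigl(dw'_l-\frac{dx'_l}{x'_l}\Bigr)\qquad\text{over }L.$$

By Lemma 1 this separates into

$$dw_j=\sum_lc_{jl}\,dw'_l,\qquad \frac{dx_j}{x_j}=\sum_lc_{jl}\frac{dx'_l}{x'_l}.$$

By Lemma 5, the $dx_j$ span a space of dimension $k-1$, and the $dw_j$ span one of dimension $n-k$. By Lemma 3, the corresponding dimensions for $x'$ and $w'$ are at most $k'-1$ and $n'-k'$. Hence $k\le k'$ and $n-k\le n'-k'$, contrary to the hypothesis on (d).

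At the end of the program we have an admissible field $L$ which contains $C$, and over which $L(x,w)$ has transcendence degree $n-1$. By Lemma 4 the entries of $x$ lie in $L$. Then (5) bounds the transcendence degree by $n-k$, which is less than $n-1$. This contradiction proves the theorem. ∎
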